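# Minimax rates for a sequence of expectiles with shared fixed-effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the expectile regression with fixed-effects (ERFE) model of Barry, Oualkacha and Charpentier, several expectile levels share one subject effect. We determine how much this sharing can improve the estimation of the slope at a level $\tau\ne1/2$. The panel has $n$ subjects, $m$ periods and a bounded full-rank design. The errors are independent, with bounded fourth moments and non-degenerate scale, and need not have densities. If the nearest other level is at distance $h$ from $\tau$, we construct an estimator whose risk is at most of order
$$\frac1{\sqrt{nm}}+h\sqrt{\frac{\log(e/h)}{m}}+\frac{\log m}{m}.$$
When one regressor is a dummy, no estimator improves on this by more than logarithmic factors, whatever the remaining levels are. If moreover there are exactly two levels, $h\ge\sqrt{\log(em)/m}$, and $n$ is at most a fixed power of $1/h$, the bound is the exact minimax rate, logarithm included. In contrast, on an explicit example the ERFE estimator has error at least of order $m^{-1/2}$ for all positive weights and all finite sets of levels bounded away from 0 and 1.

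## 1 Introduction

The fixed-effects model removes time-invariant confounders from panel data by giving each subject its own intercept. For the mean, these intercepts can be differenced out. For other features of the response they usually have to be estimated, which raises the incidental parameter problem of Neyman and Scott (1948).

Barry, Oualkacha and Charpentier (2021) combined this model with the expectile regression of Newey and Powell (1987). As Koenker (2004) did for quantiles, they use one subject effect for all levels and minimize a weighted sum of losses, so that the levels can share strength. They state $\sqrt{nm}$ limit theorems with no smoothness condition and no restriction on the relative size of $n$ and $m$.

Most work on the incidental parameter bias relies on smoothness. Hahn and Newey (2004) remove a bias of order $1/m$ in smooth models, and Bonhomme, Jochmans, Newey and Weidner (2026) reach higher orders for differentiable moment conditions. For quantiles, Galvao, Gu and Volgushev (2020), Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) study fixed-effects estimators under conditions on the error density. Holzmann and Klar (2016) show that a sample expectile has a non-normal limit at an atom. Closest to our question, Khan and Tamer (2026) show that an effect shared by two quantile levels carries identifying information in short panels. We know of no published result that says how sharing an effect changes the best attainable rate.

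In this paper, we show that up to logarithms the rate depends on the levels only through the distance $h$ from the target level to its nearest neighbor. All results concern independent errors under the conditions of Section 3, and the lower bounds assume a dummy regressor. Our main contributions are:

i. An estimator that uses one neighboring level to reduce the incidental parameter error from $m^{-1/2}$ to $hm^{-1/2}+m^{-1}$, up to logarithms.

ii. A lower bound that matches it up to logarithms for every set of levels, finite or not.

iii. The exact rate for two levels in the range given in the abstract. For $h\ge\sqrt{\log(em)/m}$, the rate $\sqrt{nm}$ is attainable with two levels if and only if $nh^2\log(e/h)$ is bounded.

iv. An example in which positive weights in the ERFE objective do not deliver this gain.

The lower bounds use priors with matching moments, a method developed by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

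Section 2 presents the model and the estimator, and Section 3 gives the rates. Section 4 treats the ERFE estimator and Section 5 concludes. The proofs are in the **Supplementary** material.

## 2 Models and Methods

### 2.1 Expectile and expectile score

The expectile $\mu_t(Y)$ of level $t\in(0,1)$ minimizes $\mathbb E\rho_t(Y-\theta)$, where $\rho_t(s)=|t-\mathbb 1(s\le0)|\,s^2$. Since $\mu_{1-t}(-Y)=-\mu_t(Y)$, we take the target level $\tau$ in $(1/2,1)$. For $t>1/2$ define the normalized score
$$g_t(s)=\frac{\rho_t'(s)}{2(2t-1)}=s_++a_ts,\qquad a_t=\frac{1-t}{2t-1}.$$
Then $\mu_t(Y)$ is the unique zero of $\theta\mapsto\mathbb Eg_t(Y-\theta)$. We write $g=g_\tau$ and $a=a_\tau$, so that $g$ has slopes in $[a,a+1]$.

### 2.2 ERFE model for a sequence of expectiles

Let $\mathcal T\subset(0,1)$ be any set of levels containing $\tau$. The model is
$$\mu_t(y_{ij})=\alpha_i+c_t+x_{ij}^{\top}\beta_t,\qquad t\in\mathcal T,\quad i\le n,\quad j\le m,\tag{1}$$
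with non-random $x_{ij}\in\mathbb R^p$ and $c_\tau=0$. The intercept $c_t$ is written separately from the regressors. Subject to (1), the law of $\varepsilon_{ij}=y_{ij}-\mu_\tau(y_{ij})$ may vary freely with $i$ and $j$. Put
$$h=\inf\{|t-\tau|:t\in\mathcal T,\ t\ne\tau\},$$
with $h=1$ if $\mathcal T=\{\tau\}$. For finite $\mathcal T$ and weights $v_t>0$, the ERFE estimator minimizes
$$\sum_{t\in\mathcal T}v_t\sum_{i,j}\rho_t\big(y_{ij}-\alpha_i-c_t-x_{ij}^\top\beta_t\big).\tag{2}$$

### 2.3 The contrast estimator

Suppose that a level $\tau'\in\mathcal T$ lies at distance $h$ from $\tau$, where $0<h\le h_0=\frac12\min(\tau-\frac12,1-\tau)$. Write $a'=a_{\tau'}$ and $H=a-a'$, so that $|H|\asymp h$. The objective (2) adds the scores of different levels. We subtract them:
$$\xi(s,\sigma)=\frac{g_\tau(s)-g_{\tau'}(s-H\sigma)}H=s+a'\sigma+\kappa(s,\sigma),\qquad \kappa(s,\sigma)=\int_0^\sigma\mathbb 1(s>Hu)\,du.\tag{3}$$
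Under (1), $\mathbb E\,\xi(\varepsilon_{ij},\sigma_0(x_{ij}))=0$, where $\sigma_0(x)=\{c_{\tau'}+x^\top(\beta_{\tau'}-\beta_\tau)\}/H$ is affine and common to all subjects.

The variance of this contrast stays bounded as $h\to0$. This is special to expectiles, since the same difference quotient of quantile scores has variance of order $1/h$.

For $\sigma>0$, the function $\kappa$ is nondecreasing in $s$, and it is nondecreasing and 1-Lipschitz in $\sigma$. It also controls the nonlinearity of $g$. Let $w(s,\sigma)=a+\kappa(s,\sigma)/\sigma\in[a,a+1]$.

**Lemma 1.** *For all real $s,s'$ and all $\sigma>0$,*
$$|g(s)-g(s')-(s-s')w(s,\sigma)|\le\Big(|H|+\frac{|s-s'|}\sigma\Big)\,|\kappa(s,\sigma)-\kappa(s',\sigma)|.$$

To see why this helps, suppose that two values of $\alpha_i$ both make the subject's average of $\xi$ of order $\eta$. By monotonicity the two values differ by $O(\eta)$, and so do the two averages of $\kappa$. Lemma 1 then makes the average score linear between them up to $O(h\eta+\eta^2)$, even when the errors have atoms.

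We now define the estimator, which must also deal with the unknown $\sigma_0$. A *candidate* $\vartheta$ consists of a slope $b$, effects $\alpha_1,\dots,\alpha_n$, and an affine function $\sigma$ with $\sigma(x_{ij})\in[\underline\sigma,\overline\sigma]$ for all $i,j$. It has residuals $s_{ij}=y_{ij}-\alpha_i-x_{ij}^\top b$. Evaluating $g,\xi,w$ at $s_{ij}$ and $\sigma(x_{ij})$ gives arrays $g_{ij},\xi_{ij},w_{ij}$.

Let $\mathcal C$ be the class of sets $\{x:v^\top x\in I,\ v'^\top x\in I'\}$, where $v,v'\in\mathbb R^p$ and $I,I'$ are intervals. For $A,B\in\mathcal C$ and an array $f$, put
$$\langle f\rangle_{iA}=\frac1m\sum_jf_{ij}\mathbb 1(x_{ij}\in A),\qquad \omega_i(A,B)=\big(\min\{\langle1\rangle_{iA},\langle1\rangle_{iB}\}-\gamma\big)_+ .$$
With $Z_i=\sup_A\max\{|\langle g\rangle_{iA}|,|\langle\xi\rangle_{iA}|\}$, the criterion is
$$Q(\vartheta)=\frac1n\sum_i(Z_i-\eta)_++\sup_{A,B}\Big|\frac1n\sum_i\omega_i(A,B)\frac{\langle g\rangle_{iA}}{\langle1\rangle_{iA}}\Big|+\sup_{A,B}\Big|\frac1n\sum_i\omega_i(A,B)\frac{\langle g\rangle_{iA}}{\langle w\rangle_{iA}}\Big|.\tag{4}$$
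Terms with $\omega_i=0$ are dropped. The threshold is $\eta=C_0\sqrt{L/m}$, with $L=1+\log\min(1/h,m)$. The constants $\underline\sigma,\overline\sigma,\gamma,C_0$ are fixed in the proofs.

The *contrast estimator* $\widehat\beta_\tau$ is the slope of a candidate that minimizes $Q$ to within $1/m$. Since $Q$ is continuous, this candidate can be chosen measurably from a countable dense set. If $h>h_0$, we use the ERFE estimator for the single level $\tau$ instead.

## 3 Minimax rates

Let $n\ge1$ and $m\ge2$, and assume the following conditions.

**A1.** The responses $y_{ij}$ are independent.

**A2.** $\|x_{ij}\|\le1$, and $(nm)^{-1}\sum_{i,j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)^\top\succeq\lambda I_p$ for some $\lambda>0$, where $\bar x_i$ is the subject mean.

**A3.** $\mathbb E\varepsilon_{ij}^4\le M$ and $\mathbb E|\varepsilon_{ij}|\ge1/M$.

For a given design, let $\mathcal R=\inf_{\widetilde\beta}\sup\mathbb E\|\widetilde\beta-\beta_\tau\|$. The infimum is over all estimators, and the supremum is over all laws satisfying (1), **A1** and **A3**. The positive constants $c,C$ depend only on $\tau,p,\lambda,M$.

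### 3.1 Rates for an arbitrary set of levels

**Theorem 1.** *Under (1) and **A1**–**A3**,*
$$\mathbb E\|\widehat\beta_\tau-\beta_\tau\|\le C\,r,\qquad r=\frac1{\sqrt{nm}}+h\sqrt{\frac{\log(e/h)}m}+\frac{\log m}m .$$

The middle term is zero when $h=0$. If the infimum defining $h$ is not attained, we use any other level within $\max(2h,1/m)$ of $\tau$. This changes $r$ by at most a constant factor.

The lower bounds need one more condition.

**B.** The first regressor takes values in $\{0,1\}$, and $M$ exceeds a constant that depends only on $\tau$.

**Theorem 2.** *Under **B**, for every set of levels $\mathcal T\ni\tau$,*
$$\mathcal R\ge c\Big\{\frac1{\sqrt{nm}}+\frac h{\sqrt m\,\log^{3/2}(en)}+\frac1{m\log(en)}\Big\}.$$

So the levels other than the nearest one are worth at most logarithmic factors. The last term remains even when $\mathcal T=(0,1)$. For a grid with spacing $1/q$, the rate $\sqrt{nm}$ is attained if $n\log(eq)=O(q^2)$ and $n\log^2m=O(m)$. It is attainable only if $n=O(q^2\log^3(en))$ and $n=O(m\log^2(en))$.

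### 3.2 The exact rate for two levels

The factor $\sqrt{\log(e/h)}$ in Theorem 1 cannot be removed.

**Theorem 3.** *Assume **B**, let $\mathcal T=\{\tau,\tau'\}$, and fix $\zeta>0$. If $h\ge1/m$ and $n\le h^{-\zeta}$, then*
$$\mathcal R\ge c_\zeta\,h\sqrt{\frac{\log(e/h)}m},$$
*where $c_\zeta>0$ depends only on $\tau$ and $\zeta$.*

**Corollary 1.** *Assume **A2** and **B**, let $\mathcal T=\{\tau,\tau'\}$, and suppose that $h\ge\sqrt{\log(em)/m}$.*

*(a) If $n\le h^{-\zeta}$ for a fixed $\zeta$, then $\mathcal R\asymp(nm)^{-1/2}+h\sqrt{\log(e/h)/m}$.*

*(b) Along any sequence of such problems, with no restriction on $n$, we have $\mathcal R=O((nm)^{-1/2})$ if and only if $nh^2\log(e/h)=O(1)$.*

## 4 Application to the ERFE estimator

Take $p=1$, $m$ even and $x_{ij}=\mathbb 1(j>m/2)$. Let $P_0$ be uniform on $\{-\tau,1-\tau\}$, and let $P_1$ be the equal mixture of $P_0$ and the point mass at 0. Draw $y_{ij}\sim P_{x_{ij}}$ independently. Model (1) then holds at every level, with $\alpha_i=0$ and $\beta_\tau=0$.

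**Proposition 1.** *Fix $\tau_0>0$. Let $\widetilde\beta_\tau$ minimize (2) for a finite set $\mathcal T\subset[\tau_0,1-\tau_0]$ containing $\tau$ and for positive weights. The levels and weights may depend on $n$, $m$ and the data. There is $c_0=c_0(\tau,\tau_0)>0$ such that, in this example,*
$$\mathbb P\big(|\widetilde\beta_\tau-\beta_\tau|\ge c_0m^{-1/2}\big)\to1\qquad\text{as }n,m\to\infty .$$

Hence $\sqrt{nm}\,|\widetilde\beta_\tau-\beta_\tau|$ diverges however slowly $n$ grows. The limits in Theorems 1 and 2 of Barry et al. (2021) therefore need conditions beyond independence, moments and rank. With $n\ge m$ and a level within $m^{-1/2}$ of $\tau$, the contrast estimator has risk $O(\log m/m)$ on the same data.

## 5 Conclusion

Under **A1**–**A3**, sharing a subject effect across expectiles improves the attainable rate. Up to logarithms, the incidental parameter error is multiplied by the distance to the nearest level, until it reaches $1/m$. The gain comes from a difference of scores, and the example of Section 4 shows that positive weights do not produce it.

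The bounds differ by logarithmic factors outside the two-level range of Corollary 1(a), in particular in the $1/m$ term. The upper bound assumes independence within subjects, which Barry et al. do not require. The contrast estimator uses the constants in **A2** and **A3**, and we do not give an efficient algorithm for it.

---

# Supplementary material

## S1 Proof of the upper bound

**Proof of Lemma 1.** The expression inside the absolute value on the left equals $\int_{s'}^s\{\mathbb 1(u>0)-\kappa(s,\sigma)/\sigma\}\,du$.

Between $0$ and $H\sigma$, the function $\kappa(\cdot,\sigma)$ rises from $0$ to $\sigma$ with slope $1/|H|$. Elsewhere $\kappa(u,\sigma)/\sigma=\mathbb 1(u>0)$. Hence, for almost every $u$,
$$|\mathbb 1(u>0)-\kappa(u,\sigma)/\sigma|\le|H|\,\partial_u\kappa(u,\sigma).$$
For $u$ between $s'$ and $s$ we also have $|\kappa(u,\sigma)-\kappa(s,\sigma)|\le|\kappa(s',\sigma)-\kappa(s,\sigma)|$. Integrating the two bounds gives the result. ∎

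The next lemma is deterministic. Fix
$$\nu=\sqrt{\lambda/2},\qquad C_a=3+2/a,\qquad \delta_0=\frac\nu{4C_a},\qquad N=3\lceil2/\delta_0\rceil,\qquad\gamma=\frac\lambda{32N}.$$

**Lemma 2.** *Under **A2**, any two candidates $\vartheta,\vartheta'$ with slopes $b,b'$ satisfy*
$$\|b'-b\|\le C\mathcal E,\qquad\mathcal E=Q(\vartheta)+Q(\vartheta')+h\eta+\eta^2 .$$

**Proof.** Write $b'-b=\Delta v$ with $\Delta>0$ and $\|v\|=1$. A prime on an array refers to $\vartheta'$. The residual differences are $d_{ij}=s_{ij}-s_{ij}'=\alpha_i'-\alpha_i+\Delta v^\top x_{ij}$.

*Step 1: two separated sets.* Put $C_1=4/(\gamma a')$. Partition the unit ball into at most $N$ sets of $\mathcal C$ such that, on each set, $v^\top x$ varies by at most $\delta_0$ and one of the following holds throughout:
$$\sigma'-\sigma>C_1\eta,\qquad\sigma'-\sigma<-C_1\eta,\qquad|\sigma'-\sigma|\le C_1\eta .$$

The within-subject variance $\frac1{2m^2}\sum_{j,l}\{v^\top(x_{ij}-x_{il})\}^2$ is at most 1. By **A2**, it is at least $\lambda/2$ for at least $\lambda n/2$ subjects. Consider such a subject. The sets with $\langle1\rangle_{iA}<2\gamma$ hold at most a fraction $\lambda/16$ of its observations, so the pairs $(j,l)$ that involve them contribute at most $\lambda/4$. Therefore two observations in the remaining sets are at least $\nu$ apart in direction $v$.

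By the pigeonhole principle, there are sets $A,B$ of the partition and points $x_A\in A$, $x_B\in B$ with
$$v^\top(x_B-x_A)\ge\nu,\qquad\frac1n\sum_i\omega_i(A,B)\ge\frac{\gamma\lambda}{2N^2}.$$

From now on we keep only the subjects with $\omega_i(A,B)>0$, and $\operatorname{Av}$ denotes the average over subjects with these weights. Let $d_{iA}=\alpha_i'-\alpha_i+\Delta v^\top x_A$, and define $d_{iB}$ likewise. We will prove that
$$|\operatorname{Av}d_{iA}|\le C_a\delta_0\Delta+C\mathcal E.\tag{5}$$
The same argument applies to $B$. Since $d_{iB}-d_{iA}\ge\nu\Delta$, it follows that $\nu\Delta\le\nu\Delta/2+C\mathcal E$, which proves the lemma.

*Step 2: preliminary bounds.* Let $z_i=Z_i+Z_i'$, and call subject $i$ *regular* if $z_i\le4\eta$. For any other subject, $z_i\le2\{(Z_i-\eta)_++(Z_i'-\eta)_+\}$. Hence
$$\operatorname{Av}\,z_i\mathbb 1(i\text{ is not regular})\le C\mathcal E.\tag{6}$$

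Put $U_i=\langle g-g'\rangle_{iA}/\langle1\rangle_{iA}$. Then $|U_i|\le z_i/\gamma$, and $|\operatorname{Av}U_i|\le C\mathcal E$ by the second term of (4). Also, $U_i$ is a number in $[a,a+1]$ times a convex combination of the $d_{ij}$ with $x_{ij}\in A$. These $d_{ij}$ and $d_{iA}$ all lie in one interval of length $\delta_0\Delta$. Thus
$$|d_{iA}|\le|U_i|/a+\delta_0\Delta\le Cz_i+\delta_0\Delta.\tag{7}$$
If $i$ is regular, (7) and its version for $B$ give $\nu\Delta\le C\eta+2\delta_0\Delta$. So $\Delta\le C\eta$, and
$$|d_{ij}|\le C\eta\quad\text{for regular }i\text{ and }x_{ij}\in A.\tag{8}$$

*Step 3: the case $\sigma'-\sigma>C_1\eta$ on $A$.* Suppose that $d_{ij}\le0$ for all $x_{ij}\in A$. Then (3) gives $\langle\xi'-\xi\rangle_{iA}>\gamma a'C_1\eta=4\eta$, so $i$ is not regular. A regular subject therefore has some $d_{ij}>0$ in $A$, and hence $U_i\ge-(a+1)\delta_0\Delta$. With (6), this yields
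$$\operatorname{Av}|U_i|=\operatorname{Av}U_i+2\operatorname{Av}(U_i)_-\le C\mathcal E+2(a+1)\delta_0\Delta .$$
The first inequality in (7) now gives (5). The case $\sigma'-\sigma<-C_1\eta$ is symmetric.

*Step 4: the case $|\sigma'-\sigma|\le C_1\eta$ on $A$.* Let $i$ be regular. Write $\sigma_{ij}=\sigma(x_{ij})$ and $k_{ij}=|\kappa(s_{ij},\sigma_{ij})-\kappa(s_{ij}',\sigma_{ij})|$. By (3), for $x_{ij}\in A$,
$$\big|\xi_{ij}-\xi_{ij}'-\operatorname{sign}(d_{ij})(|d_{ij}|+k_{ij})\big|\le(1+a')C_1\eta .$$
Splitting $A$ according to the sign of $\alpha_i'-\alpha_i+\Delta v^\top x$ gives two sets of $\mathcal C$. Summing the last display over each of them, and using $z_i\le4\eta$, shows that $\langle k\rangle_{iA}\le C\eta$.

Lemma 1 and (8) now give
$$|\langle g-g'\rangle_{iA}-\langle dw\rangle_{iA}|\le C(h\eta+\eta^2).$$
Since $w$ is $1/\underline\sigma$-Lipschitz in $\sigma$, we also have $|\langle w-w'\rangle_{iA}|\le C\eta$. Define
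$$V_i=\frac{\langle g\rangle_{iA}}{\langle w\rangle_{iA}}-\frac{\langle g'\rangle_{iA}}{\langle w'\rangle_{iA}} .$$
Both denominators are at least $a\gamma$, and $|\langle g'\rangle_{iA}|\le4\eta$. So $V_i$ is within $C(h\eta+\eta^2)$ of $\langle dw\rangle_{iA}/\langle w\rangle_{iA}$. This ratio is a convex combination of the $d_{ij}$ in $A$. Therefore
$$|V_i-d_{iA}|\le\delta_0\Delta+C(h\eta+\eta^2).$$

For a subject that is not regular, (7) gives $|V_i-d_{iA}|\le\delta_0\Delta+Cz_i$. Finally, $|\operatorname{Av}V_i|\le C\mathcal E$ by the third term of (4). Together with (6), these bounds prove (5). ∎

**Lemma 3.** *Under (1), **A1** and **A3**, the constants $\underline\sigma,\overline\sigma,C_0$ can be chosen so that the true parameter $\vartheta_0$ is a candidate and $\mathbb EQ(\vartheta_0)\le Cr$.*

**Proof.** From $\mathbb Eg(\varepsilon_{ij})=0$ we get $\mathbb E\varepsilon_{ij}=-\mathbb E|\varepsilon_{ij}|/(1+2a)$. The function $\sigma\mapsto\mathbb E\xi(\varepsilon_{ij},\sigma)$ takes this value at 0 and has slopes in $[a',a'+1]$. By **A3**, its zero $\sigma_0(x_{ij})$ lies in a fixed interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. At $\vartheta_0$, each of the arrays $g$, $\xi$ and $w-\mathbb Ew$ has independent centered entries with bounded fourth moments.

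We use three standard facts (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

- *Covering.* $\mathcal C$ is a VC class. For any probability measure, its indicators are covered by $(C/\epsilon)^C$ balls of $L^2$ radius $\epsilon\le1$.
- *Chaining.* Let a set of vectors lie in the Euclidean ball of radius $R$ and be covered by $(C/\epsilon)^C$ balls of radius $\epsilon R$ for every $\epsilon\le1$. Then the largest absolute value of the corresponding Rademacher sums exceeds $C'R\sqrt u$ with probability at most $e^{-u}$, for $u\ge1$.
- *Symmetrization.* Let $S$ be the supremum of the absolute value of a sum of independent centered processes, and let $S^*$ be its version with Rademacher signs. Then $\mathbb E\Phi(S)\le\mathbb E\Phi(2S^*)$ for convex nondecreasing $\Phi$.

*The first term of (4).* For one of the three arrays $f$, let $S_i(f)=\sup_A|\langle f\rangle_{iA}|$ and $T_i^2=m^{-1}\sum_jf_{ij}^2$. Use covering with masses proportional to $f_{ij}^2$. Given the data, $S_i^*(f)$ then exceeds $CT_i\sqrt{u/m}$ with probability at most $e^{-u}$. In particular, $\mathbb ES_i(f)^2\le C/m$.

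On the event $T_i^2>1+2\mathbb ET_i^2$ we have $T_i\le2(T_i^2-\mathbb ET_i^2)^2$, and the right side has mean at most $C/m$. Off this event $T_i$ is bounded, and we integrate the tail bound over $u\ge L$. For $C_0$ large enough, this gives
$$\mathbb E(S_i(f)-\eta)_+\le Cm^{-1/2}(e^{-L}+m^{-1})\le Cr .$$

*The other two terms.* In the third term, replace $\langle w\rangle_{iA}$ by its mean. The cost is at most $Cn^{-1}\sum_iS_i(g)S_i(w-\mathbb Ew)$, whose mean is at most $C/m$. Both terms now have the form
$$\sup_{A,B}\Big|\frac1{nm}\sum_{i,j}q_i(A,B)\mathbb 1(x_{ij}\in A)\,g_{ij}\Big|.$$
The $q_i$ are non-random and bounded. Since $\omega_i$ vanishes unless $\langle1\rangle_{iA}>\gamma$, they satisfy
$$|q_i(A,B)-q_i(A',B')|\le C\big(\langle1\rangle_{i,A\triangle A'}+\langle1\rangle_{i,B\triangle B'}\big).$$

With $T_i$ computed from $g$, the squared distance between two vectors of summands is thus at most
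$$C\sum_{i,j}(g_{ij}^2+T_i^2)\{\mathbb 1(x_{ij}\in A\triangle A')+\mathbb 1(x_{ij}\in B\triangle B')\}.$$
Use covering with masses proportional to $g_{ij}^2+T_i^2$. Chaining then applies with $R^2=C\sum_{i,j}g_{ij}^2$, and by symmetrization the supremum has mean at most $C/\sqrt{nm}$. ∎

**Proof of Theorem 1.** Let $h\le h_0$. The selected candidate has $Q\le Q(\vartheta_0)+1/m$, and $h\eta+\eta^2\le Cr$. Lemmas 2 and 3 give the result.

Let $h>h_0$, so that $r\ge cm^{-1/2}$. Write $\mu$ for the vector of true $\tau$-expectiles and $\widehat\mu$ for the single-level ERFE fit. Let $\Pi$ be the projection onto the span of the regressors and the subject dummies. The first-order conditions and the slope bound on $g$ give
$$a\|\widehat\mu-\mu\|^2\le g(\varepsilon)^\top(\widehat\mu-\mu)\le\|\Pi g(\varepsilon)\|\,\|\widehat\mu-\mu\|.$$
Now $\mathbb E\|\Pi g(\varepsilon)\|^2\le C(n+p)$, and $\|\widehat\mu-\mu\|^2\ge\lambda nm\|\widehat\beta_\tau-\beta_\tau\|^2$ by **A2**. Hence $\mathbb E\|\widehat\beta_\tau-\beta_\tau\|^2\le C/m$. ∎

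## S2 Proof of the lower bounds

In every construction, only the dummy has a nonzero slope. A subject with parameter $u\in\mathbb R^d$, $d\le2$, has independent responses with density $f_{z,u}$ when the dummy equals $z$. The densities are taken with respect to a measure that does not depend on $u$.

A finitely supported prior on $u$ is *admissible* if every assignment of its support points to the subjects satisfies (1) and **A3**, always with the same coefficients $c_t,\beta_t$.

**Lemma 4.** *Suppose that $f_{z,u}(y)$ is entire in $u$, and that $\int|f_{z,u}|\le e^{K/m}$ for complex $u$ with $\max_l|u_l|\le R$. Let two admissible priors be supported in $\{|u_l|\le\epsilon_lR\text{ for all }l\}$, where $\epsilon_l\le1/2$. Suppose that they have the same moments $\int u^k$ for all multi-indices $k$ with $k_l<K_l$ for every $l$, and that*
$$8ne^K\sum_l\epsilon_l^{K_l}\le1.\tag{9}$$
*If their values of $\beta_\tau$ are at distance $b$, then $\mathcal R\ge b/4$.*

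**Proof.** On the polydisc, the joint density of one subject has $L^1$ norm at most $e^K$. By Cauchy's formula, its Taylor coefficient of order $k$ has $L^1$ norm at most $e^KR^{-|k|}$. Summing over the unmatched orders shows that the two mixtures for one subject are at $L^1$ distance at most $8e^K\sum_l\epsilon_l^{K_l}$.

Draw the parameters of the subjects independently from one of the priors. By (9), the two resulting laws of the panel are at total variation distance at most $1/2$. The two average risks of any estimator therefore sum to at least $b/2$. ∎

If $\int f_{z,u}=1$, the Cauchy–Schwarz inequality shows that the norm condition of Lemma 4 follows from
$$\int|f_{z,u}-f_{z,0}|^2/f_{z,0}\le K/m.\tag{10}$$
For the standard normal density $\phi$ translated by $u$, the left side is $e^{|u|^2}-1$.

**Proof of Theorem 2.** The term $(nm)^{-1/2}$ is the usual two-point bound for standard normal errors.

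For the other terms, put $K=\lceil\log(en)\rceil$ and $\epsilon=e^{-5}$. Then (9) holds with $d=1$, $\epsilon_1=\epsilon$ and $K_1=K$. For any nodes $u^0<\dots<u^K$, the divided-difference weights $1/\prod_{l\ne k}(u^k-u^l)$ alternate in sign and annihilate polynomials of degree less than $K$. After normalization they give one prior on the even nodes and one on the odd nodes, with the required matching moments.

**Part 1: the term $1/(mK)$.** Let $R=\sqrt{K/m}$, and let $\theta_0>0$ be the $\tau$-expectile of $\phi$. Choose $\Omega\asymp\sqrt{mK}$ such that $\sin(\Omega\theta_0)=1$, $\Omega\ge\pi\sqrt{mK}/\epsilon$, and $\Omega$ exceeds a large constant. Set
$$f_{0,u}(y)=\phi(y-u),\qquad f_{1,u}(y)=\phi(y-u)(1+\sin\Omega y),\qquad u^k=k\pi/\Omega\le\epsilon R .$$
For $|u|\le R$, both functions have $L^1$ norm at most $e^{R^2/2}(1+e^{-\Omega^2/2})\le e^{K/m}$.

At the node $u^k$, the function $f_{1,u}$ is the translate by $u^k$ of the density $f_\pm(y)=\phi(y)(1\pm\sin\Omega y)$, with sign $(-1)^k$. Under each prior the subjects differ only by translation. So both priors are admissible, even for $\mathcal T=(0,1)$.

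Three integrations by parts give
$$\int g(y-\theta_0)f_\pm(y)\,dy=\pm\int g(y-\theta_0)\phi(y)\sin\Omega y\,dy=\mp\frac{\phi(\theta_0)}{\Omega^2}+O(\Omega^{-3}).$$
Since $g$ is Lipschitz, the $\tau$-expectiles of $f_+$ and $f_-$ differ by at least $c\,\Omega^{-2}$. Lemma 4 gives $\mathcal R\ge c/(mK)$.

**Part 2: the term $h/(\sqrt mK^{3/2})$.** We may assume that $h>0$ and $K\le m$, since otherwise Part 1 gives a larger bound. Put
$$\ell=\frac h{10},\qquad R=c_1\ell\sqrt{\frac Km},\qquad\delta=\frac{\epsilon R}K,\qquad q(u)=\frac{u^2}{2\delta(2K+1)},$$
where $c_1$ is a small constant. Let $P$ be uniform on $\{2l\delta:l\in\mathbb Z,\ |l|\le K\}$. For integers $|j|\le K$ we have $\sum_{|l|\le K}|l-j|=K^2+K+j^2$. Linear interpolation then gives, for $0\le k\le K$,
$$\int|y-k\delta|\,dP=\text{const}+q(k\delta)+\frac{\delta\,\mathbb 1(k\text{ odd})}{2(2K+1)}.$$

Let $P_u^+$ be the law on $\{\ell/2,\ell\}$ with mean $3\ell/4+2u-q(u)$. Let $P_u^-$ be the law on $\{-\ell,-\ell/2\}$ with mean $-3\ell/4+2u+q(u)$. The law $W_u=\frac12P+\frac14P_u^++\frac14P_u^-$ is supported in $[-\ell,\ell]$ and has mean $u$. At $u=k\delta$ the terms in $q$ cancel, and
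$$\int g(y-u)\,dW_u=\frac12\int|y-u|\,dW_u=e_0+\frac{\delta\,\mathbb 1(k\text{ odd})}{8(2K+1)}$$
for some $e_0\in[0,\ell]$ that does not depend on $k$.

Choose $\theta_1$ with $\int g(y-\theta_1)\phi(y)\,dy=-e_0$. The two response laws are
$$F_{0,u}=\mathcal N(u,1),\qquad F_{1,u}=\tfrac12\mathcal N(u-\theta_1,1)+\tfrac12W_u .$$
For $|u|\le R$ we have $|q(u)|\le R/(4\epsilon)$. The four variable masses thus change by a relative amount at most $CR/\ell$. For small $c_1$ they are positive at real $u$, and (10) holds.

The continuous function $u\mapsto\mu_\tau(F_{1,u})-u$ vanishes at $k\delta$ for even $k$. For odd $k$ it is at least
$$b=\frac\delta{16(2K+1)(a+1)}\asymp\frac h{\sqrt m\,K^{3/2}} .$$
For even $k$ take $u^k=k\delta$. For odd $k$ take a point $u^k\in((k-1)\delta,k\delta]$ at which the function equals $b$.

It remains to check the other levels. Let $Y\sim F_{1,u}$ at a node, and let $|t-\tau|\ge h$. The function
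$$\theta\mapsto t\,\mathbb E(Y-\theta)_+-(1-t)\,\mathbb E(Y-\theta)_-$$
is 1-Lipschitz, vanishes at $\mu_t$, and equals $(t-\tau)\mathbb E|Y-\mu_\tau|$ at $\mu_\tau$. The normal component gives $\mathbb E|Y-\mu_\tau|\ge1/3$, so $|\mu_t-\mu_\tau|\ge h/3$. Since $|\mu_\tau|\le\ell$, the expectile $\mu_t$ lies outside $[-\ell,\ell]$, on the side given by the sign of $t-\tau$.

On that side, $W_u$ enters the displayed function only through its mean $u$. The function therefore agrees there with a fixed, strictly decreasing function of $\theta-u$. So $\mu_t(F_{1,u})-u$ is the same at all nodes. Both priors are admissible, and Lemma 4 gives $\mathcal R\ge b/4$. ∎

Theorem 3 uses priors on two curves in the plane. Their moments can be matched because both curves pass through many orders of magnitude. The proof is a Newton polygon argument.

**Lemma 5.** *For every integer $J\ge1$ there is $D>2$ with the following property. Let $K\ge1$ be an integer, and let $G_0,G_1$ be continuous functions on $[2K,DK]$ with $e^{X-2K}\le G_0(X),G_1(X)\le e^X$. Then their graphs carry finitely supported probability measures that have the same moments $X^kG^j$ for all $k\le K$ and $j\le J$.*

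**Proof.** Suppose not. Map each graph into the space of moments. The convex hulls of the two images are compact and disjoint, so they are strictly separated. Hence a polynomial $\sum_{j\le J}Q_j(X)G^j$ with $\deg Q_j\le K$ is positive on one graph and negative on the other. For every $X$ it then has a root $G=e^z$ with $z\in[X-2K,X]$.

Let $N_j$ be the maximum of $|Q_j|$ on $[2K,DK]$. The function $z\mapsto\max_j(\log N_j+jz)$ has at most $J+1$ linear pieces. So a single index $j_*$ attains the maximum on a subinterval of $[2K,DK]$ of length $3\ell$, where $\ell=(D-2)K/(3J+3)$. We take $D$ large enough that $\ell>2K$.

Chebyshev's growth bound states that $\sup_{I'}|P|\le(4|I'|/|I|)^K\sup_I|P|$ for intervals $I\subset I'$ and $\deg P\le K$. It gives a point $X$ in the middle third of the subinterval with
$$|Q_{j_*}(X)|\ge(12J+12)^{-K}N_{j_*}.$$
The corresponding $z$ lies in the subinterval, at distance at least $\ell-2K$ from its ends. Thus $N_je^{jz}\le e^{2K-\ell}N_{j_*}e^{j_*z}$ for $j\ne j_*$. Since $e^z$ is a root, we obtain
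$$(12J+12)^{-K}\le Je^{2K-\ell}.$$
This is false once $(D-2)/(3J+3)>2+\log\{12J(J+1)\}$. ∎

**Proof of Theorem 3.** We may assume that $h$ is smaller than a constant depending on $\tau$ and $\zeta$. Otherwise $n$ is bounded, and the first term of Theorem 2 suffices. Take $J=\lceil2\zeta\rceil+4$, let $D$ be given by Lemma 5, and set
$$K=\Big\lfloor\frac{\log(1/h)}{4D}\Big\rfloor,\quad\epsilon=e^{-1-8D(\zeta+1)},\quad R=c_2\sqrt{\frac Km},\quad t_0=\frac{4\epsilon|H|R}{DK},\quad t_1=t_0e^{DK},$$
where $c_2$ is a small constant. We have $t_1\le|H|Rh^{-1/4}$. Also $R\le c_2\sqrt{Kh}$, because $m\ge1/h$. For small $h$ it follows that
$$t_1\le|H|/2,\qquad t_1\le h^{1/2}R.\tag{11}$$

*Step 1: the family.* Let $\varsigma$ be the sign of $H$. Let $P$ be the law of $\varsigma\min(t_0/U,t_1)$, with $U$ uniform on $(0,1)$. Define $k(\theta)=\frac14\int\{\varsigma(y-\theta)\}_+\,dP$. Then
$$k(\varsigma t)=\frac{t_0}4\log\frac{t_1}t\quad(t_0\le t\le t_1),\qquad k(\varsigma t)=0\quad(t\ge t_1).$$

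For $u=(u_1,u_2)$ take
$$F_{0,u}=\mathcal N(u_2,1),\qquad F_{1,u}=\tfrac14P+\tfrac38P_u^++\tfrac38P_u^-,$$
where $P_u^\pm$ is a law on $\{\pm B_1,\pm B_2\}$ and $0<B_1<B_2$. Let $Y\sim F_{1,u}$. For $|\theta|<B_1$, the function $\mathbb Eg_{\tau'}(Y-\theta)-k(\theta)$ is affine with slope $-w'$, where $w'=a'+\frac38+\frac14\mathbb 1(H<0)$. Choose the means of $P_u^\pm$ so that
$$\mathbb Eg_{\tau'}(Y-\theta)=k(\theta)+w'(H+u_2-\theta),\qquad\mathbb EY=u_2-u_1-w'.\tag{12}$$

These are two linear equations. Their solutions are affine in $u$ with bounded coefficients. At $u=0$ the two means are $\frac83a'w'+O(h)$ and $-\frac83(1+a')w'+O(h)$. Fix $B_1$ small and $B_2$ large, depending only on $\tau$. The four masses are then bounded away from zero for small $h$ and $u$. So (10) holds for small $c_2$, and **A3** holds at the points used below.

*Step 2: the two curves.* Since $g_\tau(s)=g_{\tau'}(s)+Hs$, (12) gives, with $w_0=w'+H\in[a,a+1]$,
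$$\mathbb Eg_\tau(Y-\theta)=k(\theta)+w_0(u_2-\theta)-Hu_1.\tag{13}$$
If $|u_2|\le t_1$, then (11) and (12) give $\mu_{\tau'}(Y)=u_2+H$. By (13), $\mu_\tau(Y)=u_2+b$ on the curve
$$u_2=\varsigma t-b,\qquad Hu_1=\frac{t_0}4\log\frac{t_1}t-w_0b,\qquad t_0\le t\le t_1 .$$

Use the coordinates $X=DK-4Hu_1/t_0$ and $G=\varsigma u_2/t_0$. The curves for $b=0$ and for $b=b_1=t_0K/(4w_0)$ contain the graphs of
$$G_0(X)=e^X,\qquad G_1(X)=e^{X-K}-\frac{\varsigma K}{4w_0},\qquad2K\le X\le DK .$$
For small $h$ the integer $K$ is large, so both functions lie in $[e^{X-2K},e^X]$. On both graphs, $|u_1|\le\epsilon R$ and $|u_2|\le t_1\le h^{1/2}R$. The priors given by Lemma 5 are therefore admissible. Their moments agree up to order $K$ in $u_1$ and order $J$ in $u_2$.

*Step 3: conclusion.* We have $K\ge\log(1/h)/(8D)$ and $e^K\le h^{-1/4}$. Hence, for small $h$,
$$8ne^K\big(\epsilon^K+h^{J/2}\big)\le16\,n\,h^{\zeta+1}\le1 .$$
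Lemma 4 gives
$$\mathcal R\ge\frac{b_1}4=\frac{\epsilon|H|R}{4Dw_0}\ge c_\zeta\,h\sqrt{\frac{\log(e/h)}m}.\qquad∎$$

**Proof of Corollary 1.** The function $h\sqrt{\log(e/h)}$ is increasing. So for $h\ge\sqrt{\log(em)/m}$, the third term of $r$ is at most a constant times the second. Part (a) and the sufficiency in (b) follow from Theorems 1–3.

For the necessity, suppose that $\sqrt{nm}\,\mathcal R$ is bounded. Where $n\le h^{-3}$, Theorem 3 bounds $nh^2\log(e/h)$. Where $n>h^{-3}$, Theorem 2 gives $\sqrt{nm}\,\mathcal R\ge c\,n^{1/6}/\log^{3/2}(en)$. Then $n$ is bounded, and so is $nh^2\log(e/h)$. ∎

## S3 Proof for the ERFE estimator

**Proof of Proposition 1.** Scale the weights to sum to 1. Shift the fitted effects and all the intercepts so that $\sum_i\widetilde\alpha_i=0$. The first-order condition for $\alpha_i$ reads
$$\sum_j\Phi_{x_{ij}}(y_{ij}-\widetilde\alpha_i)=0 .$$
The functions $\Phi_0,\Phi_1$ are random, but they are the same for all subjects and have slopes in $[\tau_0,1]$.

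Sort each subject's responses within each half of the periods, and subtract the conditions for subjects $i$ and $i'$. This shows that $\widetilde\alpha_i-\widetilde\alpha_{i'}$ is an average of the sorted differences $y_{i(j)}-y_{i'(j)}$, with unnormalized weights in $[\tau_0,1]$. Let $D_{ii'}=m^{-1}\sum_j|y_{i(j)}-y_{i'(j)}|$. Then $|\widetilde\alpha_i-\widetilde\alpha_{i'}|\le D_{ii'}/\tau_0$. If no two sorted differences have opposite signs, we also have $|\widetilde\alpha_i-\widetilde\alpha_{i'}|\ge\tau_0D_{ii'}$.

The quantity $D_{ii'}$ is the average, over the two halves, of the $L^1$ distance between the subjects' empirical distribution functions. Thus $\mathbb ED_{ii'}^2\le C/m$, and so $n^{-1}\sum_i\widetilde\alpha_i^2=O_p(1/m)$.

The differences of these distribution functions are described by three numbers, which have a non-degenerate joint normal limit after scaling by $\sqrt m$. For large $m$, all three exceed $m^{-1/2}$ with probability bounded away from zero. In that event the sorted differences have a common sign, and $D_{ii'}\ge m^{-1/2}$. The law of large numbers over disjoint pairs of subjects now gives a constant $c_3=c_3(\tau,\tau_0)>0$ such that
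$$\mathbb P\Big(\frac1n\sum_i|\widetilde\alpha_i|\ge c_3m^{-1/2}\Big)\to1.\tag{14}$$

For $z\in\{0,1\}$ let $S_z(\theta)=\frac2{nm}\sum_{x_{ij}=z}g(y_{ij}-\widetilde\alpha_i-\theta)$. By the first-order conditions at level $\tau$, the estimate $\widetilde\beta_\tau$ is the zero of $S_1$ minus the zero of $S_0$.

For $y\in\{-\tau,1-\tau\}$ we have $g(y-\alpha)=g(y)-\{a+\mathbb 1(y>0)\}\alpha+O(\alpha^2)$, uniformly in $\alpha$. In the terms that involve $\widetilde\alpha_i$, replace each subject's empirical frequencies by their means. By the Cauchy–Schwarz inequality, this costs $O_p(1/m)$. Since $\sum_i\widetilde\alpha_i=0$, we obtain
$$S_0(0)=o_p(m^{-1/2}),\qquad S_1(0)=\frac1{2n}\sum_ig(-\widetilde\alpha_i)+o_p(m^{-1/2})=\frac1{4n}\sum_i|\widetilde\alpha_i|+o_p(m^{-1/2}).$$
Both $S_z$ have slopes in $[-a-1,-a]$, so (14) gives the result. ∎
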